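# Joint Branching on Distant Regions and the Integrality Gap of Optimal Branching for the Maximum Independent Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal branching method of Gao, Wang, Zhang and Liu finds the best branching rule for a region of a graph by solving a set covering problem. We ask whether applying this rule region by region is still best when a graph contains many unrelated regions. It is not. The optimal branching factor of $k$ distant copies of a region tends to the value $\gamma^*$ of the linear programming relaxation, which can be smaller than the factor $\gamma$ of one copy. Our main results determine how large the saving $\ln\gamma/\ln\gamma^*$ in the exponent can be. For regions with at most $n$ vertices its maximum is $\Theta(n)$. If every relevant boundary configuration has a unique optimal extension, the maximum drops to $(\log n)^{1/2+o(1)}$. Joint branching also derandomizes local randomized branching algorithms at an arbitrarily small cost in the exponent.

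## 1. Introduction

A branching algorithm splits an instance into smaller ones and solves them recursively. Its search tree has at most $\gamma^{\rho}$ leaves, where $\rho$ measures the instance and $\gamma$ is the largest branching factor of the rules it uses [2]. For the maximum independent set (MIS) problem, hand-made rules give $1.1996^n$ on general graphs [3] and $1.0836^n$ on graphs of maximum degree three [4], up to polynomial factors.

Gao, Wang, Zhang and Liu [1] compute such rules automatically. They group the relevant local solutions of a region $R$ by their values on the boundary, and cover the groups by clauses. An integer program then gives the smallest branching factor $\gamma(R)$. They also use the linear programming (LP) relaxation, as a faster heuristic.

This optimality concerns one region at a time. A large graph offers many regions that are far apart and impose no local constraints on each other. One might expect that nothing is gained by treating them together. We ask whether this is true and, if it is not, how much can be gained.

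We first show that the optimal factor of $k$ distant copies of $R$ converges to the LP value $\gamma^*(R)$. This already improves the optimal rule for the example PH2 of [1]. In the limit, joint branching thus divides the exponent by
$$\operatorname{gap}(R)=\frac{\ln\gamma(R)}{\ln\gamma^*(R)}.$$
Most of the paper concerns the size of this gap, which depends strongly on ties. We call a region *tie-free* if each of its groups contains a single local solution.

| Class of regions | Largest gap |
|---|---|
| at most $n$ vertices, with or without a degree bound | $\Theta(n)$ |
| tie-free, at most $n$ vertices | $\Omega\big(\sqrt{\log n/\log\log n}\big)$ and $O\big(\sqrt{\log n}\big)$ |
| tie-free, at most $s$ groups | $\Theta(\log\log s)$ |

The convergence to $\gamma^*$ adapts a classical fact: covering numbers of powers are governed by fractional covers [6, 7]. Covering several independent choices at once also appears in the derandomization of Moser and Scheder [9], and a multiple cover is used for coloring in [10]. Clinch et al. [5] use fractional branching rules to obtain randomized algorithms.

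The gap bounds do not follow from the known rounding theorems. Greedy rounding [7, 8] controls the cost at a fixed $\gamma$. It gives a gap of $O(\log n)$ when all clauses are long, and the first row of the table shows that this bound fails in general. In the tie-free case, $1/\gamma$ and $1/\gamma^*$ are analogues of the expectation threshold and its fractional version. Talagrand [11] conjectured that these thresholds agree up to a large constant factor, and a proof was recently given in [12]. Such a comparison says nothing here, since both numbers lie in $[1/2,1]$. We compare their logarithms instead.

Section 2 fixes the notation. Section 3 treats joint branching and derandomization. Sections 4 and 5 bound the gap with and without ties, and Section 6 concludes. The rounding theorem behind the tie-free upper bound is proved in Appendix A.

## 2. Preliminaries

### 2.1 Regions and boundary-grouped MISs

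A *region* $R$ is an induced subgraph of $G$, together with a boundary $\partial R\subseteq V(R)$ that contains every vertex of $R$ with a neighbor outside $R$. For $t\subseteq\partial R$, the entry $\alpha(R)_t$ of the $\alpha$-tensor is the largest size of an independent set $I$ of $R$ with $I\cap\partial R=t$. It is $-\infty$ if no such set exists.

The set $t$ is *relevant* if $\alpha(R)_t$ is finite and $\alpha(R)_s<\alpha(R)_t$ for all $s\subsetneq t$. Its *group* consists of the sets $I$ that attain $\alpha(R)_t$. We write $\mathcal S_R$ for the set of groups and call their members *configurations*.

### 2.2 Integral and fractional rules

A *clause* $c$ is a nonempty conjunction of literals $v$ or $\neg v$, with $v\in V(R)$, that is satisfied by some configuration. Let $V(c)$ be its set of vertices and $T(c)$ the set of those occurring positively. Its branch is $G_c=G\setminus(V(c)\cup N(T(c)))$. We write $S\vdash c$ if some member of the group $S$ satisfies $c$.

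We use measures of the form $\rho(G)=\sum_v\varphi(d(v))$ with $\varphi\ge0$, and put $\Delta\rho(c)=\rho(G)-\rho(G_c)$. Both measures of [1] have this form.

**Definition 2.1 (Fractional rule).** A *fractional rule* assigns weights $x_c\ge0$ to the clauses so that $\sum_{c:\,S\vdash c}x_c\ge1$ for every $S\in\mathcal S_R$. Its *cost at* $\gamma$ is $\sum_c x_c\gamma^{-\Delta\rho(c)}$. A *valid rule* is a fractional rule with weights in $\{0,1\}$.

For a valid rule, $\alpha(G)$ is the maximum of $\alpha(G_c)+|T(c)|$ over its clauses [1]. Let $\gamma(R)$ be the least $\gamma\ge1$ at which some valid rule has cost at most $1$. Define $\gamma^*(R)$ in the same way with fractional rules. In these two definitions only clauses with $\Delta\rho(c)>0$ are admitted, and we assume that these cover every group.

**Lemma 2.2 (Lovász [7], Chvátal [8]).** *A weighted set covering problem with $s$ elements has a cover whose cost is at most $1+\ln s$ times that of any fractional cover.*

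In particular, if a random set covers each of $s$ elements with probability at least $p$, then at most $(1+\ln s)/p$ sets from its support cover all of them.

## 3. Joint Branching

### 3.1 Convergence to the LP value

Let $R_1,\dots,R_k$ be regions at pairwise distance at least $5$, and let $R$ be their union. The $\alpha$-tensor of $R$ is the sum of the $\alpha$-tensors of the $R_i$. Hence the groups of $R$ are exactly the products $S_1\times\dots\times S_k$ with $S_i\in\mathcal S_{R_i}$.

A clause on $R$ has the form $c=c_1\wedge\dots\wedge c_k$, where some parts may be empty. The part $c_i$ affects only vertices within distance $2$ of $R_i$. Therefore
$$\Delta\rho(c)=\sum_i\Delta\rho(c_i),\qquad S_1\times\dots\times S_k\vdash c\iff S_i\vdash c_i\text{ for all }i.\tag{1}$$
By (1), the product of fractional rules for the $R_i$ is a fractional rule for $R$, and the costs multiply.

**Theorem 3.1.** *We have $\gamma^*(R)=\min_i\gamma^*(R_i)$. Suppose also that the $R_i$ are copies of $R_1$ with the same values of $\Delta\rho$. If $\Delta_0$ is the least value of $\Delta\rho$ used by an optimal fractional rule for $R_1$, then*
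$$\gamma^*(R_1)\le\gamma(R)\le\gamma^*(R_1)\,\big(1+k\ln|\mathcal S_{R_1}|\big)^{1/(k\Delta_0)}.$$
*In particular, $\gamma(R)\to\gamma^*(R_1)$ as $k\to\infty$.*

*Proof.* A rule for $R_i$ is also a rule for $R$, so $\gamma^*(R)\le\min_i\gamma^*(R_i)$.

Now let $1\le\gamma<\min_i\gamma^*(R_i)$. By LP duality there is a probability distribution $\pi_i$ on $\mathcal S_{R_i}$ with $\pi_i(S\vdash c)<\gamma^{-\Delta\rho(c)}$ whenever $\Delta\rho(c)>0$. The weak inequality is trivial when $\Delta\rho(c)\le0$. By (1), the product distribution $\pi$ satisfies the strict inequality for every admitted clause of $R$. So every fractional rule for $R$ costs more than $\sum_cx_c\,\pi(S\vdash c)\ge1$. This proves the equality, and with it the lower bound on $\gamma(R)$.

For the upper bound, apply Lemma 2.2 to the product of $k$ optimal fractional rules. We obtain a valid rule of cost at most $1+k\ln|\mathcal S_{R_1}|$ at $\gamma^*(R_1)$. All its clauses have $\Delta\rho\ge k\Delta_0$, so its cost at the stated bound is at most $1$. ∎

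**Example (PH2).** The region PH2 of [1, Section 4.2] has five groups. Its optimal rule has branching vector $(16,16,16)$, so $\gamma=3^{1/16}\approx1.0711$. The clauses listed there include the following.

| Clause | $c_6$ | $c_9$ | $c_{10}$ | $c_{11}$ | $c_8$ |
|---|---|---|---|---|---|
| Groups covered | 1, 2 | 2, 3 | 3, 5 | 5, 4 | 4, 1 |
| $\Delta\rho$ | 10 | 10 | 16 | 18 | 16 |

Giving each of them weight $1/2$ yields a fractional rule of cost $\gamma^{-10}+\gamma^{-16}+\frac12\gamma^{-18}$. This is less than $1$ at $\gamma=1.0697$. Sufficiently many distant copies of PH2 therefore have a valid rule with factor below $1.0697$.

### 3.2 Derandomization

A fractional rule can be executed by following one randomly chosen branch [5]. The randomness is unnecessary when such rules are available throughout the graph.

**Theorem 3.2.** *Fix $D$, $r$ and $\gamma>1$, and consider graphs of maximum degree at most $D$. Suppose that polynomial-time reductions bring each such graph to a reduced graph of the same class, without increasing $\rho$ or the number of vertices. Suppose also that, in a reduced graph, every ball $N_r[v]$ contains a region with a fractional rule of cost at most $1$ at $\gamma$.*

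*Then for every $\varepsilon>0$, a deterministic branching algorithm solves MIS on $n$-vertex graphs of the class in time $O(\gamma^{\rho(G)}2^{\varepsilon n})$ and polynomial space.*

*Proof.* Let $b$ bound the size of a ball of radius $2r+4$, and let $k$ be a large constant. Reduce the graph. If at most $kb$ vertices remain, solve it directly.

Otherwise, greedily choose $k$ vertices at pairwise distance at least $2r+5$. Their regions are at pairwise distance at least $5$. Applying Lemma 2.2 to the product of their rules gives a valid rule of cost at most $1+kb$, and each of its clauses deletes at least $k$ vertices. The rule depends only on $k$ balls of bounded radius, so it can be read from a finite table.

By induction, the search tree has at most $\gamma^{\rho(G)}(1+kb)^{n/k}$ leaves. It suffices to choose $k$ with $(1+kb)^{1/k}<2^{\varepsilon}$. ∎

Rule tables are often ordered by priority. There are $s$ local patterns, one of which occurs at every vertex, and the rules for a pattern may assume that no earlier pattern occurs within distance $r$. Such a table satisfies the hypothesis with radius $sr$. Indeed, from any vertex we can keep moving to an earlier pattern within distance $r$, and this stops after at most $s-1$ moves.

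Clinch et al. [5] obtain randomized time $O^*(1.07625^n)$ for maximum degree three from a computer-generated table. We have not checked that this table uses its priority assumptions only within bounded distance. If it does, Theorem 3.2 gives a deterministic branching algorithm with time $O(1.0763^n)$, compared with $1.0836^n$ in [4]. This comparison is among branching algorithms only, since the subexponential algorithms announced for 3-SAT [17] extend to MIS through [18]. None of our theorems depends on these results.

## 4. The Gap for General Regions

From now on $\rho$ is the number of vertices and $n=|V(R)|$. As in the tree-like environments of [1], each boundary vertex has one neighbor outside $R$, and these neighbors are distinct.

Give a literal $\ell$ the weight $\omega_\ell=2$ if it is a positive literal on the boundary, and $\omega_\ell=1$ otherwise. The *closure* $\bar c$ of a clause $c$ adds $\neg v$ for every $v\in V(R)\cap N(T(c))$. It is satisfied by the same configurations as $c$, and
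$$\omega(c)\le\omega(\bar c)=\Delta\rho(c).\tag{2}$$

**Lemma 4.1.** *If $\gamma(R)>1$, then $\ln\gamma^*(R)\ge1/(3n)$ and $\operatorname{gap}(R)\le3n\ln2$.*

*Proof.* No single literal is a valid rule. So for each literal $\ell$ there is a group $S_\ell$ in which no member satisfies $\ell$. Choose $\ell$ with probability proportional to $\omega_\ell$. The total weight is at most $3n$, so (2) gives
$$\Pr(S_\ell\vdash c)\le1-\Delta\rho(c)/(3n)\le e^{-\Delta\rho(c)/(3n)}.$$
Hence every fractional rule costs more than $1$ at any $\gamma<e^{1/(3n)}$. Finally, the rule $v\vee\neg v$ shows that $\gamma(R)\le2$. ∎

### 4.1 Regions with prescribed groups

A *switch* is a copy of $K_{2,3}$ in which two vertices of the larger side are boundary vertices. A *block region* is a region whose vertices are partitioned into switches and cliques. It may have arbitrary edges between different parts, and it has no other boundary vertices.

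A *setting* chooses one side of every switch. A *solution* is an independent set consisting of one full side of every switch and one vertex of every clique.

**Lemma 4.2.** *Suppose that every setting of a block region extends to a solution. Then the groups correspond bijectively to the settings, and the group of a setting consists of the solutions that extend it.*

*Proof.* Let $K$ be the number of cliques plus twice the number of switches. For $t\subseteq\partial R$, let $m(t)$ count the switches with both boundary vertices in $t$. An independent set with boundary $t$ has at most three vertices in each of these switches, and at most two in every other switch. Thus $\alpha(R)_t\le K+m(t)$.

Suppose that $t$ contains zero or two vertices of every switch. Then $t$ determines a setting, and the bound is attained exactly by the solutions extending it. Every $s\subsetneq t$ has $m(s)<m(t)$, so $t$ is relevant.

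For any other $t$, delete the vertices that are alone in their switch. The result is a set $s\subsetneq t$ with $\alpha(R)_s=K+m(t)$, so $t$ is not relevant. ∎

In our constructions, vertices are labeled by partial assignments to Boolean variables, and any two vertices with contradictory labels are joined. The switch *for a variable* $y$ has its smaller side labeled $y=0$ and its larger side labeled $y=1$.

### 4.2 A linear gap

**Theorem 4.3.** *There are constants $\kappa>0$ and $D$ such that, for every $m\ge3$, some region with $\Theta(m)$ vertices and maximum degree at most $D$ satisfies*
$$\gamma(R)\ge e^{\kappa/10},\qquad\gamma^*(R)\le\frac m{m-2}.$$

The region will have $m$ special vertices, of which all but two can be avoided in any given group. Random masks, as in secret sharing for circuits [15], prevent an integral rule from exploiting this.

*Proof.* **A constraint system.** For $1\le i\le m$, take bits $z_i,s_i$ and a two-bit counter $h_i\in\{0,1,2,3\}$, and put $h_0=0$. Call $i$ *pinned* if $h_i\in\{1,2\}$. Constraint $i$ requires the following:

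- $h_i=0$ if $h_{i-1}=z_i=0$, and $h_i=\min(h_{i-1}+1,3)$ otherwise;
- $s_i=0$ if $i$ is pinned;
- $s_i=s_{i-1}$ if $i>1$ and neither $i-1$ nor $i$ is pinned.

It involves a set $Y_i$ of at most seven bits, and $Y_i\cap Y_j=\emptyset$ when $|i-j|\ge2$.

The string $z$ determines the counters. If its first $1$ is at position $j$, the pinned positions are $j$ and, when it exists, $j+1$. If $z=0$, nothing is pinned. This has three consequences.

(a) Every $z$ extends to at least one and at most four satisfying assignments.

(b) For every $z$ and all but at most two $i$, these assignments give $s_i$ both values.

(c) For every $i$, there is a $z$ whose satisfying assignments all agree on $Y_i$. It suffices to put the first $1$ at position $\max(i-1,1)$.

**The region.** Replace each bit $y$ by two bits $y'$ and $y''$, with the meaning $y=y'\oplus y''$. We call $y'$ the *mask* of $y$. Take a switch for every mask and for every $z_i''$.

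For each $i$, take two cliques $K_i'$ and $K_i''$. Their vertices are labeled by all assignments to the primed and to the doubly primed copies of $Y_i$, respectively. Besides joining contradictory labels, join $\xi'\in K_i'$ to $\xi''\in K_i''$ whenever $\xi'\oplus\xi''$ violates constraint $i$.

This block region has $\Theta(m)$ vertices and bounded degree. By (a) and Lemma 4.2, a group is specified by $z$ and the masks. Its members correspond to the satisfying assignments that extend $z$.

**The fractional rule.** Pick any $v_i\in K_i''$. By (b), every group satisfies $S\vdash\neg v_i$ for at least $m-2$ indices $i$. Giving each clause $\neg v_i$ the weight $1/(m-2)$ shows that $\gamma^*(R)\le m/(m-2)$.

**Integral rules.** Let *site* $i$ consist of $K_i'$, $K_i''$ and the switches of the variables with index $i$. Fix $z$ and choose the masks uniformly at random. This gives a random group $S$.

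Fix also one satisfying assignment extending $z$. A literal at site $i$ is then false with probability at least $2^{-7}$, and its value depends only on the masks of $Y_i$. Degrees and sites have bounded size, so a clause $c$ has literals at $\Omega(\Delta\rho(c))$ sites of the same parity. Literals at different such sites are independent. By (a), there is an absolute constant $\kappa>0$ such that, for every $z$,
$$\Pr(S\vdash c)\le4e^{-\kappa\Delta\rho(c)}.\tag{3}$$

Take an optimal valid rule, with factor $\gamma$, and let $c_0$ be one of its clauses with least $\Delta\rho$. Choose a literal of $c_0$, and choose $z$ as in (c) for its site. With probability at least $2^{-7}$, this literal fails in every member of $S$. The group must then be covered by another clause.

So the rule has further clauses, which gives $\gamma>1$. Each of them has $\gamma^{-\Delta\rho(c)}\le1/2$, by the choice of $c_0$. Put $\beta=\kappa/\ln\gamma$. If $\beta\ge1$, then (3) gives
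$$2^{-7}\le4\sum_{c\ne c_0}\big(\gamma^{-\Delta\rho(c)}\big)^{\beta}\le4\cdot2^{-(\beta-1)}.$$
Hence $\beta\le10$ in all cases. ∎

Lemma 4.1 and Theorem 4.3 give the first row of the table in Section 1.

## 5. The Gap for Tie-Free Regions

### 5.1 Upper bound

Let $U$ be a set of $m\ge2$ elements with positive weights $a_v$, and write $a(C)=\sum_{v\in C}a_v$. Let $\mathcal X$ be a nonempty family of subsets of $U$.

A *cover* of $\mathcal X$ is a family of nonempty sets such that every $X\in\mathcal X$ contains one of them. A *fractional cover* assigns masses $w_C\ge0$ to nonempty sets so that $\sum_{C\subseteq X}w_C\ge1$ for every $X\in\mathcal X$. Its *cost* is $\sum_Cw_Ce^{-a(C)}$. Put
$$\Lambda=1+\min\big\{\sqrt{\ln m},\ \ln(1+\ln|\mathcal X|)\big\}.$$

**Theorem 5.1 (Rounding in the exponent).** *There is an absolute constant $L$ with the following property. If $\mathcal X$ has a fractional cover of cost at most $1$, then it has a cover $\mathcal A$ with $\sum_{A\in\mathcal A}e^{-L\Lambda a(A)}\le1$.*

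The proof is in Appendix A.

**Theorem 5.2.** *Every tie-free region with $\gamma(R)>1$ satisfies*
$$\operatorname{gap}(R)=O\big(1+\min\{\sqrt{\ln n},\ \ln\ln|\mathcal S_R|\}\big).$$

*Proof.* Let $U$ be the set of $2n$ literals, with weights $a_\ell=\omega_\ell\ln\gamma^*(R)$. These are positive by Lemma 4.1. Represent each group by the set of literals that its only member satisfies, and let $\mathcal X$ be the resulting family.

By (2), the closures of the clauses in an optimal fractional rule form a fractional cover of cost at most $1$. Apply Theorem 5.1 and discard the sets that cover nothing. The remaining sets form a valid rule, and by (2) its cost at $\gamma^*(R)^{L\Lambda}$ is at most $1$. ∎

### 5.2 Lower bound

**Theorem 5.3.** *For every large integer $d$ there is a tie-free region with*
$$\ln n=\Theta(d\ln d),\qquad\ln\ln|\mathcal S_R|=\Theta(\sqrt d),\qquad\operatorname{gap}(R)=\Omega(\sqrt d).$$

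We use a high-dimensional grid cut in many directions. This choice is inspired by the construction of Ruzsa–Szemerédi graphs in [14].

Let $q$ be the power of two in $[\sqrt d,2\sqrt d)$. Divide $Q=[-\frac12,\frac12]^d$ into $M=q^d$ equal subcubes, and let $W$ be the set of their centers. Every point of a subcube is within distance $1/2$ of its center. For $u\in\{\pm1\}^d$, put
$$W_u=\{v\in W:\langle u,v\rangle\ge\sqrt d/4\}.$$
By the central limit theorem, $|W_u|/M$ tends to the probability that a standard Gaussian exceeds $\sqrt3/2$, which is about $0.193$. So $|W_u|\ge M/6$ for large $d$.

Call $X\subseteq W$ *admissible* if it is disjoint from $W_u$ for at least a quarter of all $u$. Singletons are admissible, since $W_u\cap W_{-u}=\emptyset$. Put $k=\lfloor e^{\sqrt d/16}\rfloor$.

**Lemma 5.4.** *Let $d$ be large, and let $A_1,\dots,A_j\subseteq W$ satisfy $j\le k$ and $|A_i|\ge M/k^2$. Then some admissible set of at most $k$ points meets every $A_i$.*

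*Proof.* Maurey's inequality [16] states that
$$\mathbb E\,e^{\operatorname{dist}(g,B)^2/4}\le1/\Pr(g\in B)$$
for a standard Gaussian vector $g$ and a measurable set $B$. Apply the Gaussian distribution function to each coordinate and subtract $1/2$. This map is $\frac12$-Lipschitz and sends $g$ to a uniform point $z\in Q$. Hence $\mathbb E\,e^{\operatorname{dist}(z,B)^2}\le1/\operatorname{vol}(B)$ for $B\subseteq Q$.

Let $v_i$ be a point of $A_i$ nearest to $z$, and put $r_i=|v_i-z|$. If $B_i$ is the union of the subcubes centered in $A_i$, then $r_i^2\le2\operatorname{dist}(z,B_i)^2+\frac12$. Therefore $\mathbb E\,e^{r_i^2/2}\le e^{1/4}k^2$.

Now fix $z$ and let $u$ be uniform. Hoeffding's inequality for $\langle u,v_i-z\rangle$, followed by the inequality of arithmetic and geometric means, gives
$$\Pr_u\big(\langle u,z\rangle\le0,\ v_i\in W_u\big)\le e^{-d/(32r_i^2)}\le e^{r_i^2/2-\sqrt d/4}.$$
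The sum of these probabilities over $i$ has expectation at most $e^{1/4}k^3e^{-\sqrt d/4}\le1/4$. Choose $z$ for which the sum is at most $1/4$. At least half of all $u$ satisfy $\langle u,z\rangle\le0$, so $\{v_1,\dots,v_j\}$ is admissible. ∎

*Proof of Theorem 5.3.* **The region.** Consider a Boolean circuit of fan-in two whose input is a list of $k$ points of $W$, written in binary. Let $X$ be the set of listed points if this set is admissible, and let $X=\emptyset$ otherwise. The circuit outputs the bits $o_v=[v\in X]$ for $v\in W$. Since $k,2^d\le M$, it can be built with $M^{O(1)}$ gates. No output is constant, because singletons are admissible.

Take a switch for each input bit. For each gate, take a clique labeled by those assignments to its wires that occur in some computation, and omit this clique if only one assignment occurs. Let $P$ be twice the number of vertices introduced so far. For each $v\in W$, add $P$ *padding* cliques, each with two vertices labeled $o_v=0$ and $o_v=1$. Join all contradictory labels.

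By induction along the circuit, every setting extends to exactly one solution, namely the one that describes its computation. By Lemma 4.2, the region is tie-free and has $M^k$ groups. Since $M\le n\le M^{O(1)}$, both size estimates follow. Every vertex lies in some configuration and is absent from another. So every valid rule has at least two clauses.

**The fractional rule.** Let $c_u$ be the conjunction of the positive literals of all padding vertices labeled $o_v=0$ with $v\in W_u$. This clause holds exactly when $X\cap W_u=\emptyset$, and $\Delta\rho(c_u)\ge2P|W_u|\ge PM/3$. The set $X$ is always admissible, so the weights $4\cdot2^{-d}$ on the clauses $c_u$ form a fractional rule. Thus
$$\ln\gamma^*(R)\le\frac{3\ln4}{PM}.$$

**Integral rules.** For a clause $c$, let $F(c)$ be the set of $v$ for which $o_v$ is constant on the configurations satisfying $c$. If $c$ deletes a padding vertex of $v$, then $v\in F(c)$. At most $P$ other vertices can be deleted, including those outside $R$. Hence
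$$\Delta\rho(c)\le2P|F(c)|+P\le3PM.$$

Suppose that a valid rule has cost at most $1$ at $\gamma_0=k^{1/(3PM)}$. Each clause costs at least $1/k$, so there are at most $k$ clauses. There are at least two, so each costs at most $1-1/k\le e^{-1/k}$. This gives $\Delta\rho(c)\ge3PM/(k\ln k)$, and therefore $|F(c)|\ge M/k^2+k$ for large $d$.

No configuration has more than $k$ outputs equal to $1$. So each clause $c$ forces $o_v=0$ on a set $A_c$ of at least $M/k^2$ points. By Lemma 5.4, some admissible set $X$ of at most $k$ points meets every $A_c$. An input listing $X$, with repetitions if necessary, gives a group that no clause covers. This is a contradiction.

Hence $\gamma(R)>\gamma_0$, and $\operatorname{gap}(R)\ge\ln k/(9\ln4)=\Omega(\sqrt d)$. ∎

Theorems 5.2 and 5.3 give the last two rows of the table in Section 1.

## 6. Conclusion

The LP value in optimal branching is exactly the factor that valid rules approach when many distant copies of a region are treated together. With ties, this can divide the exponent by a factor linear in the size of the region. Without ties, the largest saving is $(\log n)^{1/2+o(1)}$.

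Our tie-free bounds match in terms of the number of groups. In terms of the number of vertices they differ by a factor $\sqrt{\log\log n}$, which we have not removed. The joint rules of Section 3 are also very large. It would be useful to know how much of the gain can be obtained from a few regions at a time.

## Appendix A. Rounding in the Exponent

We prove Theorem 5.1 in the notation of Section 5.1. Call $\sum_{A\in\mathcal A}e^{-L\Lambda a(A)}$ the *price* of a cover $\mathcal A$. The price decreases as $L$ grows, so we may enlarge $L\ge1$ from one step to the next. The value of $\Lambda$ stays fixed when we pass to subfamilies $\mathcal Y\subseteq\mathcal X$.

### A.1 Sets of one scale

**Lemma A.1.** *Let $t\ge1$ and $p=e^{-3t}$. Let $\nu$ be a probability distribution on sets $C$ with $t\le a(C)\le2t$, and suppose that $\nu(C\subseteq X)\ge p$ for every $X\in\mathcal Y$. Then, for an absolute constant $L$, the family $\mathcal Y$ has a cover of price at most $e^{-2t}$.*

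*Proof.* Lemma 2.2 gives a cover by at most $(1+\ln|\mathcal X|)/p$ sets of weight at least $t$. This settles the case $\Lambda=1+\ln(1+\ln|\mathcal X|)$. In the other case put $\lambda=\lceil\Lambda\rceil$, so that $2\le\lambda\le2\Lambda$ and $\ln m\le\lambda^2$.

For $X\in\mathcal Y$, define
$$f_v=\nu(v\in C\mid C\subseteq X),\qquad g(y)=a(\{v:f_v\ge y\}).$$
Then $\int_0^1g=\sum_va_vf_v\ge t$. Give $X$ *type* $1$ if $\int_0^{1/\lambda}g\ge t/2$. Otherwise give it a type $j\in\{2,\dots,\lambda\}$ with $g(j^{-2})\ge jt/8$. Such a $j$ exists, since its absence would imply
$$\int_{1/\lambda}^1g\le\sum_{j\ge2}\frac{jt}8\Big(\frac1{(j-1)^2}-\frac1{j^2}\Big)\le\frac{\pi^2t}{24}<\frac t2.$$
We cover each type separately.

**Type 1.** Let $A$ be the union of $\lambda$ independent samples from $\nu$. With probability at least $p^\lambda$, all samples lie in $X$. Conditioned on this event,
$$\mathbb E\,a(A)=\sum_va_v\big(1-(1-f_v)^\lambda\big)\ge(1-e^{-1})\,\lambda\int_0^{1/\lambda}g\ge0.3\lambda t.$$
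Since $a(A)\le2\lambda t$, the conditional probability that $a(A)\ge\lambda t/10$ is at least $1/10$.

We have $|\mathcal Y|\le2^m$. So Lemma 2.2 covers this type by at most $10p^{-\lambda}(1+m)=e^{O(\lambda^2t)}$ sets, each of weight at least $\lambda t/10$.

**Type $j\ge2$.** Put
$$h=\lceil\lambda/j\rceil,\qquad s=hj^2\le2\lambda j,\qquad\delta=e^{-2\lambda j}/s.$$
We first reduce the number of sets to be covered, by a fingerprint argument in the style of Kleitman and Winston [13]. For $Z\subseteq U$, let
$$H_Z=\{v:\nu(v\in C,\ C\cap Z=\emptyset)>\delta p\}.$$
Start with $Z=\emptyset$, and add an element of $H_Z\setminus X$ to $Z$ as long as one exists. Each addition lowers $\nu(C\cap Z=\emptyset)$ by more than $\delta p$. So the process ends with
$$|Z|\le1/(\delta p),\qquad Z\cap X=\emptyset,\qquad H_Z\subseteq X.$$
It suffices to cover the sets $H_Z$ obtained in this way, and there are at most $(m+1)^{1/(\delta p)}$ of them. Since $C\subseteq X$ implies $C\cap Z=\emptyset$, we also have $f_v\le\delta$ for every $v\notin H_Z$.

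Draw $s$ independent samples from $\nu$, and let $A$ be the set of elements that lie in at least $h$ of them. The law of $A$ does not depend on $X$. Condition on all samples lying in $X$, which has probability at least $p^s$.

The conditional probability that $A\not\subseteq H_Z$ is at most
$$m(s\delta)^h\le e^{\lambda^2-2\lambda^2}<1/12.$$
The binomial distribution with parameters $s$ and $h/s=j^{-2}$ has median $h$. So each $v$ with $f_v\ge j^{-2}$ belongs to $A$ with conditional probability at least $1/2$. The total weight of such elements in $A$ is at most $g(j^{-2})$, and its mean is at least half of that. It is therefore at least $g(j^{-2})/4\ge jt/32$ with conditional probability at least $1/3$.

Thus, unconditionally, with probability at least $p^s/4$ we have both $A\subseteq H_Z$ and $a(A)\ge jt/32$. Lemma 2.2 now covers type $j$ by at most
$$4p^{-s}\Big(1+\frac{\ln(m+1)}{\delta p}\Big)=e^{O(\lambda jt)}$$
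sets, each of weight at least $jt/32$.

Finally, recall that $\Lambda\ge\lambda/2$. For a large absolute $L$, the cover of each type $j\ge1$ has price at most $e^{-3jt}$. These prices sum to at most $e^{-2t}$. ∎

### A.2 Sets of weight bounded below

**Lemma A.2.** *Let $\tau\ge1/32$. Suppose that $\mathcal Y$ has a fractional cover of cost at most $B$ that uses only sets of weight at least $\tau$. Then $\mathcal Y$ has a cover of price at most $e^{-42\tau}$, with $L$ depending only on $B$.*

*Proof.* Choose $K\ge42$ with $Be^{-(K-1)/32}\le1$, and replace $a$ by $Ka$. This only multiplies the final value of $L$ by $K$. The cost is now at most $1$, and all sets used have weight at least $t_0=K\tau\ge1$.

Put $t_i=2^it_0$, and let class $i$ consist of the sets with weight in $[t_i,2t_i)$. Its total mass is at most $e^{2t_i}$. For every $X\in\mathcal Y$, there is a class $i$ whose subsets of $X$ have mass at least $2^{-i-1}\ge e^{-t_i}$. Assign $X$ to this class.

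Apply Lemma A.1 to each class, with its masses normalized. The total price is at most $\sum_ie^{-2t_i}\le e^{-t_0}\le e^{-42\tau}$. ∎

### A.3 Proof of Theorem 5.1

Let $w$ be a fractional cover of cost at most $1$. Call $C$ *small* if $a(C)\le1/8$, and *large* otherwise. Define the following quantities:

- $w_0$ is the total mass of the small sets;
- $\sigma=\sum_{C\text{ small}}w_C\,a(C)$;
- $b$ is the cost of the large sets;
- $\operatorname{loss}(X)$ is the mass of the small sets not contained in $X$.

The inequality $e^{-x}\ge1-x$ gives $w_0-\sigma+b\le1$. Hence the large subsets of $X$ have mass at least
$$1-w_0+\operatorname{loss}(X)\ge b-\sigma+\operatorname{loss}(X).\tag{4}$$

Suppose first that $b\ge2\sigma$. Then $b>0$, and (4) is at least $b/2$. Rescaling the large sets gives a fractional cover of $\mathcal X$ of cost $2$, and Lemma A.2 finishes the proof.

Assume from now on that $b<2\sigma$. Then (4) has the following consequence.

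$(*)$ For $y\ge2\sigma$, the sets $X$ with $\operatorname{loss}(X)\ge y$ have a fractional cover by large sets of cost at most $4\sigma/y$.

Let $F_v$ be the mass of the small sets containing $v$, and put $g(y)=a(\{v:F_v\ge y\})$. Then $\int_0^\infty g=\sigma$, so one of the following two cases holds.

**Case 1: $\int_{2\sigma}^\infty g>\sigma/2$.** Since $\int_{2\sigma}^\infty(\sigma/y)^2\,dy=\sigma/2$, some $y\ge2\sigma$ satisfies $g(y)\ge\eta^2$, where $\eta=\sigma/y\le1/2$. Put the set $A=\{v:F_v\ge y\}$ into the cover. Its price is at most $e^{-\eta^2}\le1-\eta^2/2$.

Every $X$ not containing $A$ has $\operatorname{loss}(X)\ge y$. By $(*)$, these sets $X$ have a fractional cover of cost at most $4\eta$. In that cover, the sets with $e^{-a(C)}\ge8\eta$ have total mass at most $1/2$. Delete them and double the remaining masses.

The new cost is at most $4$, and all remaining sets have weight at least $\tau=\max\{1/8,\ln(1/(8\eta))\}$. Lemma A.2 gives a cover of price at most
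$$e^{-2\tau}e^{-40\tau}\le64\eta^2e^{-5}\le\eta^2/2.$$
Together with $A$, the price is at most $1$.

**Case 2: $\int_0^{2\sigma}g=\sum_va_v\min(F_v,2\sigma)\ge\sigma/2$.** By $(*)$ and Lemma A.2, the sets $X$ with $\operatorname{loss}(X)\ge2\sigma$ have a cover of price at most $1/2$.

To cover the others, sample each small set $C$ a Poisson number of times, independently, with mean $w_C/(2\sigma)$. Let $A$ be the union of the samples.

Fix $X$ with $\operatorname{loss}(X)<2\sigma$. With probability at least $1/e$, every sample lies in $X$. This event is independent of the union $A'$ of those samples that lie in $X$, and on this event $A=A'$.

Let $F_v'$ be the contribution to $F_v$ from subsets of $X$. Then $\sum_va_v(F_v-F_v')\le\operatorname{loss}(X)/8\le\sigma/4$. Consequently,
$$\mathbb E\,a(A')=\sum_va_v\big(1-e^{-F_v'/(2\sigma)}\big)\ge\frac{1-e^{-1}}{2\sigma}\Big(\frac\sigma2-\frac\sigma4\Big)\ge\frac1{16}.$$
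The sum of the weights of all samples has mean $1/2$ and variance at most $1/16$. Hence $\mathbb E\,a(A')^2\le5/16$, and the Paley–Zygmund inequality gives $\Pr(a(A')\ge1/32)\ge1/320$.

Restrict the law of $A$ to sets of weight at least $1/32$, and multiply it by $320e$. This is a fractional cover of the remaining sets $X$, of cost at most $320e$. Lemma A.2 turns it into a cover of price at most $e^{-42/32}<1/2$. The total price is again at most $1$. ∎
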